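# THE OPTIMAL SAMPLE COMPLEXITY OF LEARNING WITH ADAPTIVE WITNESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In explanation-assisted learning, each positive training bag comes with a positive instance, which a provider may choose in light of earlier examples. For bags of size at most $b$ and latent VC dimension two, the worst-case cost of this adaptivity was known to lie between $\sqrt{\log b}$ and $\log b$. We close the gap at every dimension $\beta\ge2$: the worst-case sample complexity is $\Theta((\beta\sqrt{\log(2b)}+\log(1/\delta))/\epsilon)$. The dimension term is the geometric mean of those for memoryless witnesses and for labels alone. We also determine the cost of limited adaptivity. If history can steer the provider among at most $M$ replies to each bag, the factor $\sqrt{\log b}$ becomes $\min\{\sqrt{\log b},\log M/\log\log M\}$. The bounds match up to universal constants in all five parameters.

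## 1 INTRODUCTION

A bag of instances is positive when it meets an unknown set from a family of VC dimension $\beta$. Learning from the labels of bags of size $b$ can take order $\beta\log b/\epsilon$ examples (Sabato & Tishby, 2012). Anonymous (2026) studied what changes when each positive training bag comes with a *witness*, one of its positive instances. Witnesses chosen by a fixed rule remove the factor $\log b$. When $\beta=1$, so do witnesses chosen by a *causal* provider, which can consult the training history.

The main theorem of that paper separates the protocols at $\beta=2$. On one family, the memoryless, causal, and label-only rates scale as $1$, $\sqrt{\log b}$, and $\log b$. It remained possible that on another family causal witnesses would need the full $\log b$. The paper poses this gap as an open problem, and also asks which limits on history dependence retain the memoryless rate. Both are cases of one question:

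> *How many extra examples can the adaptive choice of valid witnesses force a learner to use?*

### 1.1 Our contributions

- **The minimax rate.** We determine the worst-case sample complexity for every $\beta\ge2$, bag size, number of possible replies, and small accuracy and confidence parameters (Section 3).
- **A square-root bound for every family.** Against any causal provider, $O((\beta\sqrt{\log(2b)}+\log(1/\delta))/\epsilon)$ examples suffice. For a finite family $\mathcal G$ and bags of any size, the dimension term can be taken to be $\sqrt{\beta\log|\mathcal G|}$ (Section 5).
- **The cost of limited history dependence.** A provider with $M$ possible replies per bag, in particular one with $M$ memory states, costs a factor $O(\log M/\log\log M)$ at any bag size (Section 6).

The upper bounds are the new part. The matching lower bound uses products of the construction of Anonymous (2026), which our results show to be extremal.

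### 1.2 Related work

**Bags and witnesses.** The causal model is due to Anonymous (2026). Its general upper bound has dimension term $\min\{\mathrm{Ldim}(\mathcal G),v_{\rm bag}\}$, where $v_{\rm bag}$ is the VC dimension of the bag classifiers. In our parameters, this gives $\beta\log(2b)$ and $\log|\mathcal G|$. Li (2026) obtains rates free of the bag size when every instance in a training bag is labeled.

**Learning from demonstrations.** A witness resembles a demonstration of one among several correct answers (Joshi et al., 2025; Hanneke et al., 2026). Joshi et al. show how to output $K$ answers per round with $O(\log|\mathcal G|/\log K)$ rounds in which none is correct. Chakraborty & Ma (2026) treat imperfect demonstrations using soft updates. We use this greedy rule, with a soft update, to shorten bags. On its own it does not decide whether a bag is positive, and its bound depends on $|\mathcal G|$.

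**Learning-theoretic tools.** Lemma 4.3 is the binomial-bagging bound of Hanneke & Shaeiri (2026), closely related to Montasser (2026), with the confidence argument of Aden-Ali et al. (2023). We reprove the form we need. Building a cover by running a learner on every labeling follows Hopkins et al. (2022). Voting over nested samples to remove logarithms goes back to Simon (2015) and Hanneke (2016). Lemma 4.2 is akin to uniform convergence for smoothed adversaries (Haghtalab et al., 2021; Block et al., 2024). We use the agnostic learner of Asilis et al. (2025) as a black box.

## 2 PROBLEM FORMULATION

### 2.1 Bags and witnesses

The learner knows a finite universe $R$ and a nonempty family $\mathcal G\subseteq2^R$ with $\mathrm{VC}(\mathcal G)\le\beta$, where $\beta\ge1$. The target $G\in\mathcal G$ and the bag distribution $D$ are unknown. Every bag in the support of $D$ is a subset of $R$ of size at most $b$, possibly empty.

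For $H\subseteq R$, put $h_H(A)=\mathbf 1\{A\cap H\ne\varnothing\}$. Training record $t$ consists of an independent bag $A_t\sim D$, its label $h_G(A_t)$, and a reply $W_t$. The reply belongs to $A_t\cap G$ if the bag is positive and is $\perp$ otherwise. The learner must predict the label of a fresh bag from that bag alone.

For a predictor $p$, let $\mathrm{FP}(p)$ and $\mathrm{FN}(p)$ be the $D$-masses of its false positives and false negatives. Its error is their sum, averaged over any prediction randomness.

### 2.2 Causal providers and their width

Let $X_t=(A_t,\xi_t)$, where $\xi_t$ holds the provider's fresh independent coins. The $X_t$ are i.i.d. A *selector* maps each $x=(A,\xi)$ to a legal reply for $A$. A *causal provider* answers
$$W_t=w_t(X_t),$$
where the selector $w_t$ is determined by $G,D,X_1,\dots,X_{t-1}$.

The provider has *width at most $M$* if, for fixed $G,D$ and each $x$, the value $w_t(x)$ ranges over at most $M$ replies as the time and history vary. The learner is not told these replies. There are three basic cases:

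- Width one gives the memoryless providers.
- A machine with $M$ states, whose reply and next state depend on its current state and $X_t$, has width at most $M$.
- On bags of size at most $b$, every causal provider has width at most $b$.

### 2.3 Minimax rates and conventions

For a family $\mathcal G$, consider the fewest records with which some learner has error at most $\epsilon$ with probability at least $1-\delta$. The guarantee must hold for all targets, all distributions on bags of size at most $b$, and all providers of width at most $M$. Let $m^\star(\beta,b,M;\epsilon,\delta)$ be the supremum of this number over finite families of VC dimension at most $\beta$. Learners may be randomized and improper, and they know the five parameters.

Logarithms are natural. Throughout, $0<\delta\le1/8$ and $\ell=\log(1/\delta)$. The symbols $C$ and $\lesssim$ involve only universal constants. It suffices to prove a claim with probability $1-O(\delta)$, since rescaling $\delta$ changes only those constants. Our learners use consecutive blocks of records, and each statement about a block holds conditionally on everything before it.

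## 3 THE MINIMAX RATE

**Theorem 3.1 (Worst-case cost of adaptive witnesses).** *For integers $\beta\ge2$ and $b,M\ge1$, put*
$$\kappa(b,M)=\min\left\{\sqrt{\log(2b)},\ \frac{\log(16M)}{\log\log(16M)}\right\}.$$
*For $0<\epsilon\le1/64$ and $0<\delta\le1/8$,*
$$m^\star(\beta,b,M;\epsilon,\delta)=\Theta\left(\frac{\beta\,\kappa(b,M)+\log(1/\delta)}{\epsilon}\right),\tag{1}$$
*with universal constants. The lower bound uses deterministic providers. For each fixed $\beta\ge2$, the same order holds when providers are restricted to machines with $M$ states.*

Theorems 5.1 and 6.1 give the two upper bounds, and Appendix E gives the lower bound.

Unrestricted causal providers correspond to $M=b$, and $\kappa(b,b)=\sqrt{\log(2b)}$. This supplies the middle row of Table 1.

| Training information | Worst-case dimension term $d$ | Source |
|---|---|---|
| Memoryless witnesses | $\beta$ | Anonymous (2026), via Montasser (2026) |
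| Causal witnesses | $\beta\sqrt{\log(2b)}$ | Theorem 3.1 |
| Labels alone | $\beta\log(2b)$ | Sabato & Tishby (2012); Hanneke (2016) |

Table 1: For $\beta\ge2$, each protocol has worst-case sample complexity $\Theta((d+\log(1/\delta))/\epsilon)$.

**Where the square root comes from.** Witnesses can teach a learner to replace a bag by $K$ of its members while rarely losing every positive one. For a finite family, this costs $\log|\mathcal G|/\log K$ mistakes. Labels then suffice to learn the shortened bags, with dimension term $\beta\log K$. The two costs balance at $\sqrt{\beta\log|\mathcal G|}$.

The remaining task is to replace $\log|\mathcal G|$ by $\beta\log(2b)$. Counting traces on the whole sample would introduce $\log(1/\epsilon)$. We therefore first remove all but a few positive bags from consideration.

## 4 SCREENING MOST POSITIVE BAGS

Both upper bounds in (1) start with a predictor whose false positives already occur at the memoryless rate.

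**Proposition 4.1 (The screen).** *Let $n\ge8$ be a power of two and let $\mu=\min\{b,M\}$. From $3n$ records, one can construct a predictor $p$ such that, with probability at least $1-\delta$,*
$$\mathrm{FP}(p)\lesssim\frac{\beta+\ell}{n},\qquad \mathrm{FN}(p)\lesssim\frac{\beta\log(2\mu)+\ell}{n}.\tag{2}$$

A later record shows, through its label, whether its bag is a false negative of $p$. Subsequent stages can therefore concentrate on those bags.

### 4.1 Replies that the provider would have given

Consider a block of $s$ records with selectors $w_1,\dots,w_s$. Call $H\in\mathcal G$ *compatible* with the block if it contains every witness shown in it. For a set $U$ of positive bags and an integer $k\ge1$, define
$$\psi_H(x)=\frac1s\,\#\{t\le s:w_t(x)\notin H\},\qquad \Psi_k(H,U)=\mathbb E_X\big[\mathbf 1\{A\in U\}\,\psi_H(X)^k\big].\tag{3}$$
Here $X=(A,\xi)$ is a fresh draw. Thus $\psi_H(x)^k$ is the probability that $H$ omits the replies to $x$ at $k$ independent uniform times. These quantities appear only in the analysis.

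**Lemma 4.2 (One reply).** *Fix $U$ and $0<\eta\le1$ before the block, and let $\mu=\min\{b,M\}$. With probability at least $1-\delta$, every compatible $H$ satisfies*
$$\Psi_1(H,U)\le\eta D(U)+C\,\frac{\beta\log(2\mu/\eta)+\ell}{s}.$$

### 4.2 Votes and filters

Order $\mathcal G$ arbitrarily. Fix $V\subseteq\mathcal G$ containing $G$, and let $B_1,\dots,B_{2n}$ be i.i.d. random subsets of $R$. For $n<t\le2n$, keep each of $B_1,\dots,B_{t-1}$ independently with probability $1/2$. Take the first member of $V$ that agrees with $G$ on all kept sets, and let $\nu_t$ be its distribution over this random choice.

The *vote* $\nu_t$ depends on $G$ only through the traces $B_i\cap G$. Call it *$k$-wrong* on $B$ if some $r\in B$ has $\nu_t\{H:r\in H\triangle G\}\ge1/(2k)$.

**Lemma 4.3 (Binomial bagging).** *Fix an integer $k\ge1$, and let $B$ be an independent copy of $B_1$. With probability at least $1-\delta$,*
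$$\sum_{t=n+1}^{2n}\Pr_B[\nu_t\text{ is }k\text{-wrong on }B]\lesssim\beta k^2+\ell.$$

Given $2n$ labeled bags, take $B_i=A_i$ for negative bags and $B_i=\varnothing$ for positive ones. Every trace $B_i\cap G$ is empty, so the learner can compute the votes. The *filter* $g_{V,k}$ labels $A$ positive when more than half of the votes satisfy
$$\nu_t\{H:r\in H\}\ge1/(2k)\quad\text{for some }r\in A.$$

**Lemma 4.4 (Errors of a filter).** *For fixed $V\ni G$ and $k$, with probability at least $1-\delta$,*
$$\mathrm{FP}(g_{V,k})\lesssim(\beta k^2+\ell)/n.\tag{4}$$
*For every realization of the filter, every block of selectors, and every set $U$ of positive bags,*
$$D\{A\in U:g_{V,k}(A)=0\}\le4\max_{H\in V}\Psi_k(H,U).\tag{5}$$

### 4.3 The screening algorithm

Let $V_t$ consist of the members of $\mathcal G$ compatible with the first $t$ records, for $t\le n$. Use the next $2n$ labeled bags to form all the filters $g_t=g_{V_t,1}$. Output
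$$p(A)=1\quad\Longleftrightarrow\quad\#\{t\le n:g_t(A)=0\}<n/2.\tag{6}$$

**Proof idea.** The positive bags that many earlier filters have rejected form a set determined by the past. By Lemmas 4.2 and 4.4, later filters accept most of that set. Each doubling of the number of rejections therefore sharply reduces the mass of bags that receive so many. Appendix C solves the resulting recurrence.

## 5 A SQUARE-ROOT BOUND FOR CAUSAL PROVIDERS

**Theorem 5.1 (Unrestricted history dependence).** *Let $\mathrm{VC}(\mathcal G)=\beta\ge1$ and $0<\epsilon<1$. Against every causal provider, error at most $\epsilon$ can be achieved with probability at least $1-\delta$ from*
$$O\left(\frac{\min\{\beta\sqrt{\log(2b)},\ \sqrt{\beta\log|\mathcal G|}\}+\log(1/\delta)}{\epsilon}\right)$$
*records.*

In the next two statements, $p$ is a fixed predictor and $U$ is its set of false negatives. An *expert* is any subset $E\subseteq R$. Its *defect* is
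$$\gamma(E)=D\{A\in U:A\cap E\ne A\cap G\}.$$

### 5.1 A small family of experts

**Lemma 5.2 (Experts for the remaining bags).** *From $2n$ labeled bags, one can construct a family $\mathcal E$ of experts such that, with probability at least $1-\delta$,*
$$\log|\mathcal E|\lesssim\beta\log b+nD(U)+\ell,\qquad\min_{E\in\mathcal E}\gamma(E)\lesssim\frac{\beta+\ell}{n}.$$

The learner enumerates the traces of $\mathcal G$ on the sampled bags that lie in $U$, and computes votes from each trace. Only those bags enter the count.

### 5.2 Shortening the bags

**Proposition 5.3 (Learning through shortlists).** *Fix a nonempty family $\mathcal E$ of experts and an integer $K\ge2$. From $2n$ records, one can construct a predictor whose error, with probability at least $1-\delta$, is at most*
$$C\left(\mathrm{FP}(p)+\min_{E\in\mathcal E}\gamma(E)+\frac1n\Big(\frac{\log|\mathcal E|}{\log K}+\beta\log K+\ell\Big)\right).\tag{7}$$

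**Training from witnesses.** Give every expert weight one. Before record $t\le n$, the weights define a *shortlist* $\phi_t(A)=\{r_1,\dots,r_K\}\subseteq A$ for each nonempty bag. Choose $r_j$ to maximize the weight of experts that contain $r_j$ and none of $r_1,\dots,r_{j-1}$. Repetitions are allowed, ties follow a fixed order, and $\phi_t(\varnothing)=\varnothing$.

Weights change only when $A_t\in U$. In that case:

- Halve the weight of each expert that omits $W_t$.
- Multiply by $1+K/2$ the weight of each expert that contains $W_t$ and is disjoint from $\phi_t(A_t)$.

**Training from labels.** For each $t\le n$, run the agnostic learner of Fact A.3 on the last $n$ labeled bags with the class
$$\mathcal H_t=\{A\mapsto p(A)\vee h_H(\phi_t(A)):H\in\mathcal G\}.$$
Output the majority vote of the $n$ resulting predictors. Appendix D proves (7).

*Proof of Theorem 5.1.* Use $3n$ records for the screen and $2n$ for Lemma 5.2. With probability $1-O(\delta)$, both $\mathrm{FP}(p)$ and the smallest defect are $O((\beta+\ell)/n)$, and (2) gives $\log|\mathcal E|\lesssim\beta\log(2b)+\ell$. Apply Proposition 5.3 to $2n$ further records with $K=\lceil2\exp\sqrt{\log(2b)}\rceil$. The error is $O((\beta\sqrt{\log(2b)}+\ell)/n)$.

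For the other bound, apply Proposition 5.3 with $p\equiv0$, $\mathcal E=\mathcal G$, and $K=\lceil2\exp\sqrt{\log|\mathcal G|/\beta}\rceil$. The first two terms of (7) vanish. Since $\beta\le\log_2|\mathcal G|$, the error is $O((\sqrt{\beta\log|\mathcal G|}+\ell)/n)$.

In each case, take the least power of two $n\ge8$ that makes the bound at most $\epsilon$. □

## 6 PROVIDERS OF BOUNDED WIDTH

**Theorem 6.1 (Limited history dependence).** *Let $0<\epsilon<1$. Against providers of width at most $M$, and for bags of any size, error at most $\epsilon$ can be achieved with probability at least $1-\delta$ from*
$$O\left(\frac1\epsilon\Big(\beta\,\frac{\log(16M)}{\log\log(16M)}+\log\frac1\delta\Big)\right)$$
*records.*

The screen alone gives the dimension term $\beta\log(2M)$. To improve on it, we ask a compatible set to contain just one of $k$ replies to the same bag.

**Lemma 6.2 (Several replies).** *Fix a set $U$ of positive bags and an integer $k\ge2$ before a block of $s$ records. With probability at least $1-\delta$, every compatible $H$ satisfies*
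$$s\,\Psi_k(H,U)\lesssim\frac{\beta\log M+sD(U)}{\log k}+\beta k^2+\ell.$$

*Proof of Theorem 6.1.* Construct the screen $p$ from $3n$ records, and let $U$ be its set of false negatives. Let $V$ consist of the sets compatible with the next $n$ records. Form $g_{V,k}$ from $2n$ further bags, and output $p\vee g_{V,k}$.

We bound false positives by (2) and (4). We bound false negatives by (5) and Lemma 6.2, using $nD(U)\lesssim\beta\log(2M)+\ell$. With probability $1-O(\delta)$, the error is at most
$$\frac Cn\left(\frac{\beta\log(2M)}{\log k}+\beta k^2+\ell\right).$$
Take $k=\lceil(\log(16M))^{1/4}\rceil\ge2$. Then $k^2\lesssim\log(16M)/\log\log(16M)$, and choosing $n$ as before proves the theorem. □

## 7 CONCLUSION AND DISCUSSION

**What adaptivity costs.** On a family where labels alone need the full dimension term $\beta\log b$, witnesses reduce that term by a factor of order at least $\sqrt{\log b}$, whatever causal rule selects them. The memoryless rate survives whenever the width is bounded. Conversely, multiplying the dimension term by a large factor $q$ requires bags of size $2^{\Omega(q^2)}$ and $2^{\Omega(q\log q)}$ possible replies to some bag. Both requirements are sharp.

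**Scope and limitations.** Theorem 3.1 concerns the worst family with given parameters, and individual families can be easier. The learners enumerate traces and subsamples, so we make no claim of computational efficiency.

**Open questions.** Is there a dimension that characterizes the causal rate of each family? For machines with $M$ states, what is the joint dependence on $\beta$ and $M$ when both grow? Our product construction preserves width but multiplies the numbers of states.

## SUPPLEMENTARY MATERIAL

Appendix A collects the tools and analyzes votes. Appendix B treats compatible sets. Appendices C and D analyze the screen and the shortlists, and Appendix E proves the lower bound.

## A TOOLS AND PROOFS FOR VOTES

**Lemma A.1 (Counting traces).** *Let $\Omega\subseteq R$ be a union of $N$ sets of size at most $\mu$, where $\mu\ge1$. For $0<\eta\le1$,*
$$\log|\{H\cap\Omega:H\in\mathcal G\}|\le\beta\log(\mu/\eta)+\eta N.$$

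*Proof.* Put $y=\eta/\mu\le1$. By Sauer's lemma, the number of traces is at most $\sum_{i\le\beta}\binom{\mu N}{i}\le y^{-\beta}(1+y)^{\mu N}\le y^{-\beta}e^{\eta N}$. □

**Lemma A.2 (Conditional means).** *Let $Z_t\in[0,1]$ be a finite adapted sequence, and let $\bar Z_t$ be the conditional mean of $Z_t$ given the past. For every real $\lambda$,*
$$\mathbb E\exp\Big(\lambda\sum_tZ_t-(e^\lambda-1)\sum_t\bar Z_t\Big)\le1.\tag{8}$$
*Each of $\sum Z_t\le2\sum\bar Z_t+\ell$ and $\sum\bar Z_t\le2\sum Z_t+2\ell$ holds with probability at least $1-\delta$.*

*Proof.* By convexity, the conditional mean of $e^{\lambda Z_t}$ is at most $1+(e^\lambda-1)\bar Z_t\le\exp((e^\lambda-1)\bar Z_t)$. Iterating gives (8). Apply Markov's inequality with $\lambda=1$ and $\lambda=-1$. □

**Fact A.3 (Asilis et al., 2025, Theorem 1.1).** *For every binary class of VC dimension at most $d$, there is a learner with the following guarantee. Given $n$ i.i.d. examples from any distribution on which the best member of the class has error $\tau$, it returns a predictor of error at most $C(\tau+(d+\ell)/n)$ with probability at least $1-\delta$.*

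Their bound is $2.1\tau+O(\sqrt{\tau(d+\ell)/n}+(d+\ell)/n)$, which implies this form.

*Proof of Lemma 4.3.* Fix any sets $B_1,\dots,B_t$. Let $I$ consist of the indices $i$ for which the vote built from the other $t-1$ sets is $k$-wrong on $B_i$. For each $i\in I$, fix an instance $r_i\in B_i$ showing this.

Draw a uniform subset $J\subseteq[t]$. Let $H_J$ be the first member of $V$ agreeing with $G$ on $\bigcup_{i\in J}B_i$, and put
$$T_J=\{i\in I:r_i\in H_J\triangle G\}.$$
Conditioning on $i\notin J$ shows that $\Pr[i\in T_J]\ge1/(4k)$ for each $i\in I$.

The set $T_J$ is disjoint from $J$, so it equals any given $T$ with probability at most $2^{-|T|}$. Hence $\mathbb E2^{|T_J|}$ is at most the number of traces of $\mathcal G$ on $\{r_i:i\in I\}$. Jensen's inequality and Lemma A.1 give
$$\frac{|I|\log2}{4k}\le\beta\log(8k)+\frac{|I|}{8k}.$$
Therefore $|I|\le d_0:=22\beta k\log(8k)\lesssim\beta k^2$.

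Now let the sets be i.i.d., and let $Z_t$ indicate that $\nu_t$ is $k$-wrong on $B_t$. Condition on the multiset $\{B_1,\dots,B_t\}$ and on $B_{t+1},\dots,B_{2n}$. Votes are symmetric in their inputs, so this determines $Z_{t+1},\dots,Z_{2n}$. By exchangeability, $Z_t$ has conditional mean at most $d_0/t\le d_0/n$.

Lemma A.2, applied in the order $t=2n,\dots,n+1$, gives $\sum Z_t\le2d_0+\ell$ with probability $1-\delta$. In forward order, the conditional mean of $Z_t$ is the $t$th summand in the statement. A second application of Lemma A.2 completes the proof. □

*Proof of Lemma 4.4.* If the filter accepts a negative bag, more than half of the votes are $k$-wrong on that bag. Lemma 4.3 therefore gives (4).

Let $\bar\nu$ be the average of the votes, and suppose $g_{V,k}(A)=0$. At least half of the votes give every $r\in A$ membership probability below $1/(2k)$. By a union bound, any $k$ members of $A$ are all omitted by $H\sim\bar\nu$ with probability at least $1/4$.

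For $A\in U$, apply this to the replies to $x=(A,\xi)$ at $k$ independent uniform times. We get $\mathbb E_{H\sim\bar\nu}\psi_H(x)^k\ge1/4$. Integrating over such $x$ proves (5), since $\bar\nu$ is supported on $V$. □

## B PROOFS FOR COMPATIBLE SETS

### B.1 A common pool

Write $X_1,\dots,X_s$ for the draws in the block. Append independent *ghost* draws $X_{s+1},\dots,X_{2s}$, which the provider never sees. Generate all $2s$ draws by sampling an i.i.d. pool of indexed items and putting it in uniformly random order.

Let $Q$ be the set of pool items whose bags lie in $U$, and let $N=|Q|$. By Lemma A.2, with probability $1-\delta$,
$$N\le4sD(U)+\ell.\tag{9}$$

Put $\Gamma_k(H)=\sum_{i>s}\mathbf 1\{X_i\in Q\}\psi_H(X_i)^k$. The selectors and the first compatible maximizer of $\Psi_k(\cdot,U)$ are determined by $X_1,\dots,X_s$. The ghosts are independent of these draws. Applying Lemma A.2 to that maximizer gives, with probability $1-\delta$,
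$$s\max_{H\text{ compatible}}\Psi_k(H,U)\le2\max_{H\text{ compatible}}\Gamma_k(H)+2\ell.\tag{10}$$

It remains to bound $\Gamma_k$. For this, condition on the pool and reveal its order one item at a time. Suppose $f_t$ is a $[0,1]$-valued function on the pool that is *predictable*, meaning determined before round $t\le s$. The item $X_t$ is uniform among the unused items. These number between $s$ and $2s$ and include all the eventual ghosts. Thus $Z_t=f_t(X_t)$ satisfies, on every outcome,
$$\frac1{2s}\sum_{i>s}f_t(X_i)\le\bar Z_t\le\frac1s\sum_{i\le2s}f_t(X_i).\tag{11}$$

Finally, let $\Omega$ contain every reply that the provider could give to an item of $Q$, at any time and under any history. It is determined by the pool, and it is a union of $N$ sets of size at most $\mu=\min\{b,M\}$.

### B.2 One reply

*Proof of Lemma 4.2.* For $H\in\mathcal G$, take $f_t(x)=\mathbf 1\{x\in Q,\ w_t(x)\notin H\}$. This predictable sequence depends on $H$ only through $H\cap\Omega$. By (11), $\sum\bar Z_t\ge\Gamma_1(H)/2$. If $H$ is compatible, then $\sum Z_t=0$.

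Apply Lemma A.2 with a union bound over the traces on $\Omega$, counted by Lemma A.1 with parameter $\eta/32$. With probability $1-\delta$, every compatible $H$ has
$$\Gamma_1(H)\le4\big(\beta\log(32\mu/\eta)+\eta N/32+\ell\big).$$
Substituting this and (9) into (10) proves the lemma. □

### B.3 Several replies

*Proof of Lemma 6.2.* For $x\in Q$, put $c_t(H,x)=\#\{u\le t:w_u(x)\in H\}$.

**Step 1: few rounds are exceptional.** Define
$$f_t(x)=\mathbf 1\{x\in Q,\ w_t(x)\in H,\ c_t(H,x)\le s/\sqrt k\}.$$
Call round $t$ *exceptional for $H$* if $f_t(X_t)=1$, and let $T(H)$ count these rounds.

The counter $c_t(H,x)$ increases whenever $w_t(x)\in H$. Hence $\sum_tf_t(x)\le s/\sqrt k$ for every $x$, and (11) gives $\sum\bar Z_t\le N/\sqrt k$.

The functions $f_t$ are predictable and depend on $H$ only through $H\cap\Omega$, which has at most $M^\beta e^N$ values. Use (8) with $\lambda=\frac12\log k$, followed by Markov's inequality and a union bound. With probability $1-\delta$, all $H\in\mathcal G$ satisfy
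$$T(H)\le\frac{2(2N+\beta\log M+\ell)}{\log k}.\tag{12}$$

**Step 2: the selectors at $k$ fixed times generalize.** For $\tau=(\tau_1,\dots,\tau_k)\in[s]^k$, define
$$f_t^{\tau,H}(x)=\mathbf 1\{x\in Q,\ w_{\tau_j}(x)\notin H\text{ for every }j\text{ with }\tau_j\le t\},$$
$$Y_\tau=\max_{H\in\mathcal G}\Big[\frac14\sum_{i>s}f_s^{\tau,H}(X_i)-\sum_{t\le s}f_t^{\tau,H}(X_t)\Big].$$

For each $j$, list in lexicographic order the patterns $(\mathbf 1\{w_{\tau_j}(x)\in H\})_{x\in Q}$ realized by $H\in\mathcal G$. This list is determined before round $\tau_j$. It concerns at most $N$ instances, so Lemma A.1 bounds its length by
$$P=\lfloor\exp(2\beta\log k+N/k^2)\rfloor.$$
Pad the list to length $P$ by repetitions.

Fix a vector of list positions in $[P]^k$. It selects one pattern for each $j$. Let $f_t$ indicate the items of $Q$ at which all selected patterns with $\tau_j\le t$ vanish. This sequence is predictable. On every outcome, each sequence $(f_t^{\tau,H})_t$ coincides with one of the $P^k$ sequences so obtained.

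Each such sequence is nonincreasing in $t$, so (11) gives $\sum\bar Z_t\ge\frac12\sum_{i>s}f_s(X_i)$. Since $(1-e^{-1})/2>1/4$, summing (8) with $\lambda=-1$ over the position vectors yields $\mathbb Ee^{Y_\tau}\le P^k$.

Now average over uniform $\tau$. Jensen's inequality gives $\mathbb E\exp(\mathbb E_\tau Y_\tau)\le P^k$. Also $\mathbb E_\tau f_s^{\tau,H}(x)=\psi_H(x)^k$ for $x\in Q$. By Markov's inequality, with probability $1-\delta$, all $H\in\mathcal G$ satisfy
$$\frac14\Gamma_k(H)\le\sum_{t\le s}\mathbb E_\tau f_t^{\tau,H}(X_t)+2\beta k\log k+\frac Nk+\ell.\tag{13}$$

**Step 3: combining the estimates.** Let $H$ be compatible, and consider a nonexceptional round with $X_t\in Q$. Since $W_t\in H$, more than $s/\sqrt k$ times $u\le t$ have $w_u(X_t)\in H$. For $f_t^{\tau,H}(X_t)$ to equal one, every $\tau_j$ must avoid those times. This has probability at most $e^{-\sqrt k}$.

The sum in (13) is therefore at most $T(H)+Ne^{-\sqrt k}$. With (12), we obtain
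$$\Gamma_k(H)\lesssim\frac{\beta\log M+N}{\log k}+\beta k^2+\ell.$$
Equations (9) and (10) finish the proof. □

## C PROOF FOR THE SCREEN

*Proof of Proposition 4.1.* Every $V_t$ contains $G$, so all the filters are defined.

**False positives.** Condition on the first $n$ records. Each $g_t$ violates (4), with $k=1$, with probability at most $\delta$. By Markov's inequality, with probability $1-4\delta$, at most $n/4$ filters violate it. A bag accepted by $p$ is then accepted by more than $n/4$ of the remaining filters. Summing their false-positive masses gives $\mathrm{FP}(p)\lesssim(\beta+\ell)/n$.

**False negatives.** Condition instead on the $2n$ bags used to form the filters. They arrive after the first block, so causality leaves the law of that block unchanged. Under this conditioning, $g_t$ is determined by the first $t$ records.

Write $n=2^J$ and $v=\beta\log(2\mu)+\ell$. Define
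$$z_t(A)=\#\{u\le t:g_u(A)=0\},\qquad F_j=\{A\text{ positive}:z_n(A)\ge n2^{-j}\},\qquad\rho_j=D(F_j).$$
By (6), $\mathrm{FN}(p)=\rho_1$.

Fix $1\le j\le J-2$, and put
$$s=n2^{-j-2},\qquad\eta=2^{-j-6},\qquad\delta_j=\delta2^{-2j-3}.$$
For $s<t\le n$, let $U_t=\{A\text{ positive}:z_{t-s}(A)\ge2s\}$. This set is determined before the block $t-s+1,\dots,t$, and it is contained in $F_{j+1}$. Every member of $V_t$ is compatible with that block. Lemma 4.2 and (5) show that, with probability at least $1-\delta_j$,
$$D\{A\in U_t:g_t(A)=0\}\le\eta\rho_{j+1}+Cjv/s.\tag{14}$$
Here Lemma 4.2 is applied with parameter $\eta/4$ to absorb the factor four in (5).

By Markov's inequality, (14) fails for at most $s/2$ values of $t$, except with probability $2n\delta_j/s=\delta2^{-j}$. With probability $1-\delta$, this holds for every $j$ simultaneously.

If $A\in F_j$, its counter $z_t(A)$ reaches $4s$. Consider the $s$ rounds at which it increases to $3s+1,\dots,4s$. At each of them, $t>s$, $g_t(A)=0$, and $z_{t-s}(A)\ge2s$, so $A\in U_t$. At least $s/2$ of these rounds satisfy (14). Summing (14) over all rounds where it holds gives
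$$\frac s2\rho_j\le n\big(\eta\rho_{j+1}+Cjv/s\big),\qquad\text{hence}\qquad\rho_j\le\frac{\rho_{j+1}}8+C'j4^j\frac vn.$$
Iterating, and using $\rho_{J-1}\le1$, we conclude that
$$\rho_1\le8^{-(J-2)}+\frac{C'v}{n}\sum_{j\ge1}j4^j8^{1-j}\lesssim\frac vn.\qquad\square$$

## D PROOFS FOR EXPERTS AND SHORTLISTS

*Proof of Lemma 5.2.* Put $B_i=A_i$ if $A_i\in U$, and $B_i=\varnothing$ otherwise. These sets are i.i.d. and observable. With probability $1-\delta$, the number $N$ of nonempty ones is at most $4nD(U)+\ell$.

By Lemma A.1, $\mathcal G$ has at most $b^\beta e^N$ traces on $\bigcup_iB_i$. Treat each in turn as the target's trace, and compute the votes $\nu_t$ with $V=\mathcal G$. Add to $\mathcal E$ all the sets
$$E_t=\{r\in R:\nu_t\{H:r\in H\}>1/2\},\qquad n<t\le2n.$$
An empty $B_i$ does not change a vote, so each trace contributes at most $N+1$ distinct experts. Hence $\log|\mathcal E|\le\beta\log b+2N$.

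For the true trace, Lemma 4.3 gives, with probability $1-\delta$, some $t$ such that $\nu_t$ is $1$-wrong on a fresh $B$ with probability $O((\beta+\ell)/n)$. Whenever it is not $1$-wrong, $B\cap E_t=B\cap G$. This bounds $\gamma(E_t)$. □

*Proof of Proposition 5.3.* Fix an expert $E^\star$ of smallest defect $\gamma$.

**The total weight never increases.** Consider an update. Let $a$ be the weight of experts containing $W_t$ and missing the shortlist. The witness was available at every greedy step, so each $r_j$ covered new weight at least $a$.

The experts first covered at steps $2,\dots,K$, together with those counted by $a$, form $K$ disjoint groups that omit $r_1$. Thus weight at least $Ka$ omits $r_1$. Since $r_1$ is contained in the greatest weight among members of the bag, weight at least $Ka$ also omits $W_t$. Halving removes at least $Ka/2$, while the multiplication adds exactly $Ka/2$.

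**Shortlists rarely miss.** Among the first $n$ rounds with $A_t\in U$, let $T$ count those with $\phi_t(A_t)\cap G=\varnothing$. Let $T_0$ count those with $A_t\cap E^\star\ne A_t\cap G$.

The weight of $E^\star$ is halved at most $T_0$ times and multiplied by $1+K/2$ at least $T-T_0$ times. It never exceeds $|\mathcal E|$. Since $1+K/2\ge\max\{2,\sqrt K\}$,
$$T\le2T_0+2\log|\mathcal E|/\log K.$$

Put $\alpha_t=D\{A\in U:\phi_t(A)\cap G=\varnothing\}$. The map $\phi_t$ is determined before $A_t$ is drawn. By Lemma A.2, with probability $1-2\delta$, we have $T_0\le2n\gamma+\ell$ and $\sum\alpha_t\le2T+2\ell$. Consequently,
$$\alpha:=\frac1n\sum_t\alpha_t\lesssim\gamma+\frac1n\Big(\frac{\log|\mathcal E|}{\log K}+\ell\Big).\tag{15}$$

**Labels suffice for the shortened bags.** Condition on the first $n$ records. Suppose $\mathcal H_t$ shatters $d$ bags. Applying Lemma A.1 to their shortlists with $\eta=1/2$ gives
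$$d\log2\le\beta\log(2K)+d/2.$$
Hence $\mathrm{VC}(\mathcal H_t)\le6\beta\log(2K)$.

Because $\phi_t(A)\subseteq A$, the member of $\mathcal H_t$ indexed by $G$ has error $\mathrm{FP}(p)+\alpha_t$. At most $n/8$ indices have $\alpha_t>8\alpha$. By Markov's inequality, with probability $1-8\delta$, the guarantee of Fact A.3 fails for at most $n/8$ indices.

At least $3n/4$ of the learned predictors therefore have error at most
$$e_0=C\big(\mathrm{FP}(p)+\alpha+(\beta\log K+\ell)/n\big).$$
When the majority is wrong, at least $n/4$ of these predictors are wrong. Its error is thus at most $4e_0$, and (15) gives (7). □

## E THE MATCHING LOWER BOUND

We use the affine prefix construction of Anonymous (2026). We omit its cap on the number of pads, which is not needed here, and verify the required properties for completeness.

### E.1 One affine block

Fix $q\ge1$, the field $\mathbb F=\mathrm{GF}(2^q)$, distinct $a_1,\dots,a_q\in\mathbb F$, and an injection $S\mapsto\lambda_S$ from subsets of $[q]$ to $\mathbb F$.

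An instance is a pair $(\pi,z)$. Here $\pi=(i_1,\dots,i_j)$ is a nonempty list of distinct elements of $[q]$, and $z\in\mathbb F^j$. The *designated bag* $A^{(i)}$ consists of the instances whose list ends in $i$. For $S\subseteq[q]$ and pads $u\in\mathbb F^q$, define the target
$$G_{S,u}=\{(\pi,z):i_t\in S\text{ and }z_t=u_t+a_{i_t}\lambda_S\text{ for every position }t\text{ of }\pi\}.$$
Then $A^{(i)}$ is positive exactly when $i\in S$. There are at most $(q+1)^q$ lists, counting the empty one, so
$$|A^{(i)}|\le(q+1)^q2^{q^2}\le4^{q^2}.$$

**VC dimension.** Suppose three instances are shattered. Order them by nonincreasing list length, and note that some target contains all three.

If the second list is a prefix of the first, their codes agree on that prefix. Every target containing the first instance then contains the second, a contradiction.

Otherwise, the first two lists differ at a position present in both. For any target containing both instances, subtracting the two equations at that position determines $\lambda_S$, and hence $S$. The first instance then determines every pad relevant to the third. Membership of the third instance is forced, again a contradiction. The block therefore has VC dimension at most two.

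**Provider.** The provider stores the list of distinct positive designated bags in order of first appearance, including the current bag. On a positive $A^{(i)}$, it takes the prefix $\pi$ ending at $i$ and returns the unique instance of the target with list $\pi$. On other positive bags it returns the first legal instance in a fixed order. It is deterministic, and both its number of states and its width are at most $(q+1)^q$.

### E.2 Products and sample size

*Proof of the lower bound in Theorem 3.1.* Let $q\ge0$ be the largest integer with $4^{q^2}\le b$ and $(q+1)^q\le M$. By maximality, either $b<4^{(q+1)^2}$ or $M<(q+2)^{q+1}$. Since $y/\log y$ increases for $y\ge e$, either case gives $\kappa(b,M)\lesssim q+1$.

If $q\ge1$, take $\lfloor\beta/2\rfloor$ disjoint blocks. A target is the union of one target from each block, so the VC dimension is at most $\beta$. The provider keeps a separate list for each block. Its reply to a designated bag depends only on that block's list, so its width remains at most $M$. There are $d=\lfloor\beta/2\rfloor q$ designated bags.

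If $q=0$, take all subsets of a $\beta$-element universe and designate its $d=\beta$ singleton bags. Witnesses on these bags are forced. In both cases, $d\gtrsim\beta\kappa(b,M)$.

**The dimension term.** Give each designated bag mass $16\epsilon/d$, and put the remaining mass on the empty bag. Choose the designated labels independently and uniformly. When $q\ge1$, choose all pads independently and uniformly as well.

Fix the sequence of training bags. The observed labels determine the discovery list in each block. The witnesses are functions of these lists and of the values $u_t+a_{i_t}\lambda_S$ along them. Each pad occurs in at most one such value. These values are therefore independent and uniform under every assignment of the unseen labels. Given the whole transcript, each unseen label remains a fair bit. The same is immediate when $q=0$.

If $m\le d/(32\epsilon)$, each designated bag is unseen with probability at least $1/2$. Any learner thus has expected error at least $4\epsilon$ on the designated bags. That part of its error never exceeds $16\epsilon$, so it exceeds $\epsilon$ with probability at least $1/5>\delta$. Some fixed target and its provider attain this failure probability. Hence $m^\star>d/(32\epsilon)$.

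**The confidence term.** Put mass $3\epsilon$ on one designated bag and the rest on the empty bag. Compare the empty target with a target that makes the designated bag positive. With probability $(1-3\epsilon)^m\ge e^{-6\epsilon m}$, only empty bags appear and the two transcripts coincide.

Any predictor has errors summing to at least $3\epsilon$ under the two targets. One target therefore has failure probability at least $\frac12e^{-6\epsilon m}$, which forces
$$m^\star\ge\frac{\log(1/(2\delta))}{6\epsilon}\ge\frac{\ell}{9\epsilon}.$$
Averaging the two lower bounds proves the lower half of (1).

**Machines with $M$ states.** Use the construction for $\beta=2$, whose provider has at most $M$ states. It gives $\Omega((\kappa(b,M)+\ell)/\epsilon)$. Every $M$-state machine has width at most $M$, so the upper half of (1) matches this for each fixed $\beta\ge2$. □
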